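\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\inp}{in}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{A sharp dimension threshold for systems of vector quasi-equilibrium problems with closed-valued weakly naturally quasi-concave correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how far the existence results for weakly naturally quasi-concave (WNQ) correspondences extend from a single simplex to systems with arbitrarily many agents. Each agent is given a non-empty compact convex set of finite dimension. We prove that every system of WNQ correspondences with non-empty closed values has a fixed point if and only if all but finitely many of these sets are points or segments. The main step is to construct, by means of ultrafilters, a system with convex graphs and no fixed point whenever infinitely many of the sets have dimension at least two. We deduce the same threshold for systems of generalized vector quasi-equilibrium problems whose reply and fuzzy constraint correspondences are WNQ with non-empty closed values. For single-valued affine self-maps of a product of simplices the threshold is different: fixed points always exist if and only if the dimensions are bounded.
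\end{abstract}

\end{frontmatter}

\section{Introduction}

Systems of vector quasi-equilibrium problems describe agents whose constraints and objectives depend on one another's choices. They include Nash equilibrium problems and systems of quasi-variational inequalities. Their solutions are usually obtained from fixed-point theorems, under semicontinuity assumptions; see \cite{lin}, \cite{source}.

Another approach replaces continuity by generalized convexity. Ding and He \cite{ding} introduced correspondences with weakly convex graph. Patriche \cite{pat} introduced weakly naturally quasi-concave (WNQ) correspondences and proved that such a correspondence from a simplex into itself has a fixed point. Both approaches appear in \cite{source}. There, Sections 3 and 4 treat systems under continuity assumptions, in several theorems with an arbitrary set of agents. Section 5.1 uses the WNQ property and no continuity, but treats a single problem on a simplex. The equilibrium theorems of \cite{pat} do allow infinitely many agents. However, they use the WNQ property on a finite-dimensional simplex inside the product space, and they keep semicontinuous constraints.

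In this paper, we find exactly when the WNQ property alone is enough for a system. Let $(X_i)_{i\in I}$ be non-empty finite-dimensional compact convex sets, and let $X=\prod_{i\in I}X_i$. We prove that the following statements are equivalent (Theorems \ref{exist} and \ref{nonexist}):
\begin{itemize}
\item[a)] for all WNQ correspondences $T_i:X\to 2^{X_i}$ with non-empty closed values, there is $x\in X$ with $x_i\in T_i(x)$ for every $i\in I$;
\item[b)] the same holds whenever the $T_i$ have convex graphs and non-empty closed values;
\item[c)] $\dim X_i\le 1$ for all but finitely many $i\in I$.
\end{itemize}
Thus, the result for one simplex extends to any number of agents who mix two actions, but not to countably many agents who mix three. Replacing the triangles by squares, discs or other convex bodies does not help. The counterexample uses ultrafilters, and we make no claim about measurable correspondences.

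We recall the closest non-existence results known to us. Peleg \cite{peleg} gave a game without equilibrium in which countably many players have two actions each. Its best replies are not WNQ. Affine self-maps of compact convex sets may have no fixed point; see Example 2.6 of Barroso, Kalenda and Rebou\c{c}as \cite{bkr}. That phenomenon does not occur on products of planar sets (Theorem \ref{affine}), so our example is necessarily multivalued. We build local convex rules which have no continuous solution on a certain compact space, and we then force continuity by ultrafilter limits. The idea that solvable local rules may lack regular solutions is familiar, for instance from Simon and Tomkowicz \cite{st}. In the positive results, we use minimal invariant sets in the manner of Kirk \cite{kirk}, Penot \cite{penot}, Sine \cite{sine} and Soardi \cite{soardi}.

Section 2 collects the definitions and two reductions. The existence theorem is proved in Section 3. Section 4 contains the counterexample and the single-valued case. Section 5 applies these results to systems of generalized vector quasi-equilibrium problems.

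\section{Preliminaries and notation}

Throughout, $I$ is a non-empty set of agents, each $X_i$ is a non-empty compact convex subset of a real Hausdorff locally convex space, and $X=\prod_{i\in I}X_i$. The dimension of a convex set is that of its affine hull. A \emph{system} on $X$ is a family of correspondences $T_i:X\to 2^{X_i}$, $i\in I$, with non-empty closed values. A \emph{fixed point} of the system is a point $x\in X$ such that $x_i\in T_i(x)$ for each $i\in I$. Graphs are not assumed to be closed, and affine maps are not assumed to be continuous, unless this is stated.

We write $\Gr T$ for the graph of $T$, and $\Delta_{n-1}$ for the standard simplex in $\mathbb{R}^n$.

\begin{definition}
(see \cite{pat}, \cite{source}) Let $Y$ and $Z$ be convex sets. A correspondence $T:Y\to 2^Z$ is \emph{weakly naturally quasi-concave (WNQ)} if the following holds for every finite set $\{x_1,\dots,x_n\}\subset Y$. There are $y_k\in T(x_k)$ and continuous functions $g_k$ on $[0,1]$, with $g_k(0)=0$ and $g_k(1)=1$, such that, for every $\lambda\in\Delta_{n-1}$,
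\[
(g_1(\lambda_1),\dots,g_n(\lambda_n))\in\Delta_{n-1}
\quad\text{and}\quad
\sum_{k=1}^n g_k(\lambda_k)y_k\in T\Big(\sum_{k=1}^n\lambda_kx_k\Big).
\]
If one can always take $g_k(t)=t$, then $T$ has a \emph{weakly convex graph} \cite{ding}.
\end{definition}

Every correspondence with convex graph and non-empty values is WNQ. The next two lemmas go in the opposite direction.

\begin{lemma}\label{wcg}
Every WNQ correspondence has a weakly convex graph.
\end{lemma}

\begin{proof}
Let $n\ge3$. For distinct indices $i,j,k$ and $s\in[0,1]$, we have $g_i(s)+g_k(1-s)=1=g_j(s)+g_k(1-s)$. Hence, all the $g_i$ equal one function $h$. If $s,t\ge0$ and $s+t\le1$, then
\[
h(s)+h(t)+h(1-s-t)=1=h(s+t)+h(1-s-t).
\]
Thus $h$ is additive and continuous, with $h(1)=1$, so $h(t)=t$. For $n=2$, we add the midpoint of $x_1$ and $x_2$ to the set and give it weight zero. The case $n=1$ is trivial.
\end{proof}

\begin{remark}
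The example given after this definition in \cite{pat} and \cite{source} is verified in \cite{pat} for two-point sets. It fails the definition on the set $\{1,2,3\}$, so it does not conflict with Lemma \ref{wcg}.
\end{remark}

\begin{lemma}\label{core}
Let $T:Y\to 2^{X_i}$ be WNQ with closed values, where $Y$ is convex. Then, there is a correspondence $R:Y\to2^{X_i}$ with convex graph and non-empty closed values such that $R(x)\subset T(x)$ for all $x\in Y$.
\end{lemma}

\begin{proof}
For a finite set $S\subset Y$, let $H_S$ be the set of maps $\varphi:Y\to X_i$ such that $\sum_{s\in S}\lambda_s\varphi(s)\in T(\sum_{s\in S}\lambda_ss)$ for all convex weights $(\lambda_s)$. This set is non-empty by Lemma \ref{wcg}, and it is closed in the compact space $X_i^Y$. Since $H_{S\cup S'}\subset H_S\cap H_{S'}$, some $\varphi$ belongs to every $H_S$. Then, $\co\Gr\varphi\subset\Gr T$. We take
$R(x)=\cl\{y:(x,y)\in\co\Gr\varphi\}$. The inclusion $\lambda R(x)+(1-\lambda)R(x')\subset R(\lambda x+(1-\lambda)x')$ holds before taking closures, and therefore also after.
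\end{proof}

A compact Hausdorff space is \emph{extremally disconnected} if the closure of each open set is open. The Stone space of a complete Boolean algebra has this property. We will use the following theorem.

\begin{theorem}\label{gleason}
(Gleason \cite{gleason}) Every continuous map from a compact Hausdorff space onto an extremally disconnected compact Hausdorff space has a continuous right inverse.
\end{theorem}

\section{Existence of fixed points for systems of correspondences}

We begin with two special cases. The first one needs no closedness of the values.

\begin{lemma}\label{findim}
Let $K$ be a non-empty finite-dimensional compact convex set, and let $R:K\to2^K$ have a convex graph and non-empty values. Then, $R$ has a fixed point.
\end{lemma}

\begin{proof}
We use induction on $d=\dim K$, the case $d=0$ being clear. We may assume that $K\subset\mathbb{R}^d$. Suppose that the convex set $\{y-x:y\in R(x),\ x\in K\}$ does not contain $0$. Then, some linear functional $\ell\neq0$ is non-negative on it. The face $K'$ on which $\ell$ attains its maximum over $K$ has dimension less than $d$, and $R(x)\subset K'$ for $x\in K'$. By induction, $R$ has a fixed point in $K'$, which is a contradiction.
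\end{proof}

\begin{lemma}\label{intervals}
If $\dim X_i\le1$ for every $i\in I$, then every system $(R_i)_{i\in I}$ with convex graphs has a fixed point.
\end{lemma}

\begin{proof}
We identify each $X_i$ with a compact interval. Call a product $D=\prod_i D_i\subset X$ of non-empty compact intervals \emph{admissible} if $R_i(x)\cap D_i\neq\emptyset$ for all $x\in D$ and $i\in I$. The set $X$ is admissible. Since the values $R_i(x)$ are compact, so is the intersection of any chain of admissible sets. By Zorn's lemma, there is a minimal admissible set $D$.

Let $J_i=\bigcup_{x\in D}(R_i(x)\cap D_i)$. The set $\prod_i\cl\co J_i\subset D$ is admissible, so $\cl\co J_i=D_i$ for each $i$. Write $D_i=[c_i-r_i,c_i+r_i]$ and $c=(c_i)_{i\in I}$.

Fix $i$ and $\varepsilon>0$. There are $x\in D$ and $y\in R_i(x)$ with $y\ge c_i+r_i-\varepsilon$. Since $2c-x\in D$, there is $y'\in R_i(2c-x)$ with $y'\ge c_i-r_i$. By the convexity of the graph, $R_i(c)$ contains $(y+y')/2\ge c_i-\varepsilon/2$. In the same way, it contains a number not exceeding $c_i+\varepsilon/2$. As $R_i(c)$ is a closed interval and $\varepsilon$ is arbitrary, $c_i\in R_i(c)$.
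\end{proof}

We can now state the existence theorem.

\begin{theorem}\label{exist}
Let $I$ be any set of agents. Assume that:

i) each $X_i$ is finite-dimensional;

ii) $\dim X_i\le1$ for all but finitely many $i\in I$;

iii) each $T_i:X\to2^{X_i}$ is WNQ with non-empty closed values.

\noindent Then, there is $x^*\in X$ such that $x_i^*\in T_i(x^*)$ for each $i\in I$.
\end{theorem}

\begin{proof}
By Lemma \ref{core}, we may assume that the graphs are convex. Let $J=\{i:\dim X_i\ge2\}$, $K=\prod_{i\in J}X_i$ and $Z=\prod_{i\notin J}X_i$. Define $R:K\to2^K$ as follows: $v\in R(u)$ if there is $z\in Z$ such that
\[
z_i\in T_i(u,z)\ \text{ for } i\notin J,\qquad v_i\in T_i(u,z)\ \text{ for } i\in J.
\]
The values of $R$ are non-empty by Lemma \ref{intervals}. Its graph is a projection of a convex set. Lemma \ref{findim} gives $u\in R(u)$, and with the corresponding $z$ we take $x^*=(u,z)$.
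\end{proof}

The following example shows that assumption i) cannot be dropped, even for one agent.

\begin{example}
Let $X=[0,1]^{\mathbb{N}}$, where $\mathbb{N}=\{1,2,\dots\}$. Put $T(0)=\{(1,1,\dots)\}$ and, for $x\neq0$,
\[
T(x)=\Big\{\big((1-1/j)x_j+t\big)_{j\in\mathbb{N}}:\ 0\le t\le 1-\sup_jx_j\Big\}.
\]
The values are non-empty and compact. The graph is convex, because $0$ is an extreme point of $X$. A fixed point $x\ne0$ would satisfy $x_j=jt$ for all $j$. This forces $t=0$ and $x=0$. Since $0\notin T(0)$, there is no fixed point.
\end{example}

\section{Systems with convex graphs and without fixed points}

In this section, we show that assumption ii) of Theorem \ref{exist} cannot be weakened for any choice of the sets $X_i$. In the first two subsections, $K$ is a fixed compact convex subset of $\mathbb{R}^2$ with non-empty interior.

\subsection{Finite networks over a planar convex body}

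The only property of $K$ that we need is the following one.

\begin{lemma}\label{three}
The set $K$ has distinct extreme points $e_0,e_1,e_2$ such that the line through $e_0$ parallel to $e_1-e_2$ meets $K$ only at $e_0$.
\end{lemma}

\begin{proof}
Choose a triangle $e_0e_1e_2\subset K$ of maximal area. The area is a convex function of each vertex, so we can choose the vertices to be extreme points. Read the indices modulo $3$, and suppose that no vertex has the required property. Then, for each $a$ there is $\alpha_a\neq0$ with
\[
e_a'=e_a+\alpha_a(e_{a+1}-e_{a+2})\in K.
\]
Two of the numbers $\alpha_a$ have the same sign. After a cyclic relabelling, $\alpha_0\alpha_1>0$. The barycentric coordinates of $e_0',e_1',e_2$ are $(1,\alpha_0,-\alpha_0)$, $(-\alpha_1,1,\alpha_1)$ and $(0,0,1)$. Their determinant is $1+\alpha_0\alpha_1>1$, which contradicts the maximality of the area.
\end{proof}

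\begin{definition}
A \emph{network} is a finite ordered list of variables, each with range $K$ or $[0,1]$. Some variables with range $[0,1]$ are \emph{inputs}. Every other variable has a \emph{rule}. This is a correspondence, with non-empty values and compact convex graph, from the product of the ranges of the preceding variables to its own range. A \emph{state} is an assignment of values to the variables which obeys all the rules. Some variables with range $[0,1]$ may be designated as \emph{outputs}.
\end{definition}

The set of states is compact, and every choice of the inputs extends to a state. We say that a choice of the inputs \emph{forces} an equality if the equality holds in every state with these inputs.

\begin{lemma}\label{selector}
For every $\varepsilon\in(0,1)$, there is a network with outputs $p_1,\dots,p_N$ such that:

i) $\min_a p_a\le\varepsilon$ in every state;

ii) for every $a$, some choice of the inputs forces $p_a=1$.
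\end{lemma}

\begin{proof}
Let $e_0,e_1,e_2$ be given by Lemma \ref{three}. For $\gamma>0$, we define a network, called a \emph{cell}, with inputs $r,s$, a variable $x\in K$ and outputs $q_1,q_2$.

The rule for $x$ is
\[
(r,s,x)\in\co\{(0,0,e_0),\ (0,1,e_0),\ (1,0,e_1),\ (1,1,e_2)\}.
\]
It has non-empty values on $[0,1]^2$, and it implies
\begin{equation}\label{split}
x=(1-r)e_0+rw\quad\text{for some } w\in[e_1,e_2].
\end{equation}
For $j=1,2$, let $U_j$ be the open disc with centre $e_j$ and radius $\gamma$. The rule for $q_j$ is
\[
(x,q_j)\in\co\Big(\big((K\setminus U_j)\times\{0\}\big)\cup\big((K\cap\cl U_j)\times\{1\}\big)\Big).
\]
This set is compact and convex, and it projects onto $K$. The rule implies
\begin{equation}\label{read}
x\in q_j(K\cap\cl U_j)+(1-q_j)K.
\end{equation}
The inputs $(r,s)=(1,j-1)$ force $x=e_j$. Since $e_j$ is an extreme point and $e_j\notin K\setminus U_j$, they also force $q_j=1$.

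We claim that, for some $\gamma>0$, every state of the cell satisfies
\begin{equation}\label{drop}
\min\{q_1,q_2\}\le\max\{\varepsilon,r-\gamma\}.
\end{equation}
Otherwise, we take a state violating \eqref{drop} for each $\gamma=1/k$ and pass to a convergent subsequence. In the limit, \eqref{split} still holds, $x\in q_je_j+(1-q_j)K$, and $q_j\ge\rho:=\max\{\varepsilon,r\}$. The sets $te_j+(1-t)K$ decrease as $t$ increases. Therefore,
\[
x\in\rho e_j+(1-\rho)K\quad\text{for } j=1,2.
\]
If $r=1$, this gives $e_1=x=e_2$. If $r=0$, it gives $e_0\in\varepsilon e_1+(1-\varepsilon)K$, which is impossible because $e_0\neq e_1$ is extreme. If $0<r<1$, then $x\in re_j+(1-r)K$, and \eqref{split} yields
\[
e_0+\frac{r}{1-r}(w-e_j)\in K\quad\text{for } j=1,2.
\]
The vector $w-e_j$ is a multiple of $e_1-e_2$. By Lemma \ref{three}, $w=e_j$ for both values of $j$, which is again impossible. The claim is proved.

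Fix such a $\gamma$ and an integer $L\ge1/\gamma$. Arrange copies of the cell in a binary tree with $L$ layers, so that the variables $q_1,q_2$ of a cell serve as the variables $r$ of its two children. The inputs are the variable $r$ of the root and all the variables $s$. The outputs are the $N=2^L$ variables $q_j$ of the last layer.

In any state, let us descend from the root, always following the smaller of $q_1,q_2$. By \eqref{drop}, the value reached after $k$ layers is at most $\max\{\varepsilon,1-k\gamma\}$. This proves i). For ii), we put $r=1$ at the root and choose $s\in\{0,1\}$ in each cell along the path to the given output.
\end{proof}

Cubes will carry the maximum norm. In the next network, the outputs are always spread over a cube, although the inputs can place any one of them anywhere.

\begin{lemma}\label{spread}
Let $Q=[0,1]^m$ and $\delta\in(0,1)$. There is a network whose outputs form $m$-tuples $y_b\in Q$, indexed by a non-empty finite set $B$, such that:

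i) in every state, each point of $Q$ is within distance $\delta$ of some $y_b$;

ii) for all $b\in B$ and $z\in Q$, some choice of the inputs forces $y_b=z$.
\end{lemma}

\begin{proof}
Let $W\subset Q$ be a finite set such that each point of $Q$ is within $\delta/2$ of $W$. For each $w\in W$, take a separate copy of the network of Lemma \ref{selector} with $\varepsilon=\delta/2$. Denote its outputs by $p_{(w,a)}$, and let $B=W\times\{1,\dots,N\}$. Add $m$ inputs $\zeta_1,\dots,\zeta_m$. For $b=(w,a)$ and $1\le k\le m$, add a variable $y_{b,k}\in[0,1]$ with the rule
\[
|y_{b,k}-w_k|\le p_b,\qquad |y_{b,k}-\zeta_k|\le1-p_b.
\]
The graph of this rule is compact and convex. Its values are non-empty, since they contain $(1-p_b)w_k+p_b\zeta_k$.

In every state, each $w\in W$ has an index $b=(w,a)$ with $p_b\le\delta/2$, and then $\|y_b-w\|\le\delta/2$. This gives i). For ii), we force $p_b=1$ and put $\zeta=z$.
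\end{proof}

\subsection{A countable system without fixed points}

\begin{theorem}\label{countable}
There is a system with convex graphs and no fixed point on a countable product of sets, each of which is $K$ or $[0,1]$.
\end{theorem}

\begin{proof}
\emph{Step 1: a sequence of networks.} We define networks $\Gamma_0,\Gamma_1,\dots$ by induction. Let $Y_n$ be the product of the ranges of the variables of $\Gamma_n$. Let $Q_n$ be the cube of its inputs, and $\inp:Y_n\to Q_n$ the coordinate projection. For $n\ge1$, the outputs of $\Gamma_n$ will be given by coordinate projections $\out_b:Y_n\to Q_{n-1}$, $b\in B_n$.

The network $\Gamma_0$ consists of one input, so $Y_0=Q_0=[0,1]$. Suppose that $\Gamma_0,\dots,\Gamma_n$ are defined, and that $\Gamma_1,\dots,\Gamma_n$ come from Lemma \ref{spread}. For $\beta=(b_1,\dots,b_n)\in B_1\times\dots\times B_n$, a \emph{$\beta$-chain} is a sequence $(u_0,\dots,u_n)$, where $u_k$ is a state of $\Gamma_k$ and
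\[
\inp(u_{k-1})=\out_{b_k}(u_k)\quad\text{for }1\le k\le n.
\]
For $n=0$, the sequence $\beta$ is empty.

Let $t\in\{0,1\}$. Applying Lemma \ref{spread} ii) successively to $\Gamma_1,\dots,\Gamma_n$, we find $z(\beta,t)\in Q_n$ such that every $\beta$-chain with $\inp(u_n)=z(\beta,t)$ has $u_0=t$. The $\beta$-chains with $|u_0-t|\ge1/3$ form a compact set, on which $\inp(u_n)\neq z(\beta,t)$. There are finitely many pairs $(\beta,t)$. Hence, there is $\delta_n\in(0,1)$ such that, for all these pairs and all $\beta$-chains,
\begin{equation}\label{stable}
\|\inp(u_n)-z(\beta,t)\|\le\delta_n\quad\Longrightarrow\quad|u_0-t|<1/3.
\end{equation}
We let $\Gamma_{n+1}$ be the network of Lemma \ref{spread} for $Q=Q_n$ and $\delta=\delta_n$.

\medskip
\emph{Step 2: the ultrafilters.} Give $\Omega_n=\prod_{k>n}B_k$ the product topology. Let $G_n$ be the Stone space of the complete Boolean algebra of regular open subsets of $\Omega_n$. The space $\Omega_n$ is a disjoint union of clopen copies of $\Omega_{n+1}$, indexed by $B_{n+1}$. Its algebra is therefore the product of the algebras of these copies, and we may identify
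\[
G_n=B_{n+1}\times G_{n+1},\qquad G_0=B_1\times\dots\times B_n\times G_n.
\]
The clopen set $\{\beta\}\times G_n$ corresponds to the cylinder of $\Omega_0$ determined by $\beta$. Every non-empty regular open set contains a cylinder. Consequently,
\begin{equation}\label{pibase}
\text{every non-empty open subset of $G_0$ contains a set $\{\beta\}\times G_n$.}
\end{equation}
The same argument applies to each $G_n$. There are countably many cylinders, so $G_n$ has a dense sequence $(d_{n,m})_{m\in\mathbb{N}}$.

The map $m\mapsto d_{n,m}$ extends to a continuous surjection from the space of ultrafilters on $\mathbb{N}$ (the Stone--\v{C}ech compactification) onto $G_n$. By Theorem \ref{gleason}, this surjection has a continuous right inverse $\sigma_n$. Thus, each $g\in G_n$ is assigned an ultrafilter $\sigma_n(g)$, and
\begin{equation}\label{section}
\lim_{m\to\sigma_n(g)}d_{n,m}=g.
\end{equation}
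Moreover, $g\mapsto\lim_{m\to\sigma_n(g)}a_m$ is continuous for every sequence $(a_m)$ in a compact Hausdorff space.

\medskip
\emph{Step 3: the system.} The agents are the triples $(n,m,v)$, where $n\ge0$, $m\in\mathbb{N}$ and $v$ is a variable of $\Gamma_n$. The set of such an agent is the range of $v$. A point of the product is a family $x=(x_{n,m})$ with $x_{n,m}\in Y_n$. We put
\[
\widehat{x}_n(g)=\lim_{m\to\sigma_n(g)}x_{n,m}\in Y_n\qquad(g\in G_n).
\]
This expression is affine in $x$ and continuous in $g$. Define $\Phi_n^x:G_n\to Q_n$ by
\[
\Phi_n^x(b,g)=\out_b\big(\widehat{x}_{n+1}(g)\big)\qquad(b\in B_{n+1},\ g\in G_{n+1}).
\]
For each $x$, the map $\Phi_n^x$ is continuous, and its value at any given point is affine in $x$.

If $v$ is not an input, let $T_{n,m,v}(x)$ be the value of the rule of $v$ at the preceding coordinates of $x_{n,m}$. If $v$ is an input, let $T_{n,m,v}(x)$ consist of the $v$-coordinate of $\Phi_n^x(d_{n,m})$. All these correspondences have convex graphs and non-empty compact values.

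\medskip
\emph{Step 4: there is no fixed point.} Suppose that $x$ is a fixed point. Each $x_{n,m}$ is then a state of $\Gamma_n$. The set of states is closed, so each $\widehat{x}_n(g)$ is a state too. We also have $\inp(x_{n,m})=\Phi_n^x(d_{n,m})$ for all $m$. Taking limits along $\sigma_n(b,g)$ and using \eqref{section}, we obtain
\begin{equation}\label{link}
\inp\big(\widehat{x}_n(b,g)\big)=\out_b\big(\widehat{x}_{n+1}(g)\big)
\qquad(b\in B_{n+1},\ g\in G_{n+1}).
\end{equation}

The function $\widehat{x}_0:G_0\to[0,1]$ is continuous. By \eqref{pibase}, there is $\beta=(b_1,\dots,b_n)$ such that its oscillation on $\{\beta\}\times G_n$ is less than $1/3$. Fix any $g\in G_{n+1}$. We apply Lemma \ref{spread} i) to the state $\widehat{x}_{n+1}(g)$. For each $t\in\{0,1\}$, it gives $b^t\in B_{n+1}$ with
\[
\big\|\out_{b^t}\big(\widehat{x}_{n+1}(g)\big)-z(\beta,t)\big\|\le\delta_n.
\]
By \eqref{link}, the states $u_k=\widehat{x}_k(b_{k+1},\dots,b_n,b^t,g)$, $0\le k\le n$, form a $\beta$-chain with $\|\inp(u_n)-z(\beta,t)\|\le\delta_n$. Now \eqref{stable} gives
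\[
\widehat{x}_0(\beta,b^0,g)<1/3\quad\text{and}\quad\widehat{x}_0(\beta,b^1,g)>2/3.
\]
This contradicts the choice of $\beta$.
\end{proof}

\subsection{Arbitrary sets of actions}

Our main theorem follows by a limiting argument. Here, the sets $X_i$ may be infinite-dimensional.

\begin{theorem}\label{nonexist}
Assume that $\dim X_i\ge2$ for infinitely many $i\in I$. Then, there are correspondences $S_i:X\to2^{X_i}$, $i\in I$, such that:

i) each $S_i$ has a convex graph and non-empty compact values;

ii) $S_i(x)=S_i(x')$ whenever $x$ and $x'$ differ in finitely many coordinates;

iii) no $x\in X$ satisfies $x_i\in S_i(x)$ for all $i\in I$.
\end{theorem}

\begin{proof}
Choose distinct agents $i_1,i_2,\dots$ with $\dim X_{i_k}\ge2$. By the Hahn--Banach theorem, there are continuous affine maps $\pi_k:X_{i_k}\to\mathbb{R}^2$ whose images $K_k$ have non-empty interior. By John's theorem \cite{schneider}, we can arrange that $K_k$ lies between the discs of radii $1$ and $2$ centred at the origin. By the Blaschke selection theorem \cite{schneider}, after passing to a subsequence, $K_k$ converges to a compact convex set $K$ containing the unit disc.

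Let $\eta_k\to0$ be the Hausdorff distance between $K_k$ and $K$. We may assume that $\eta_k<1$, and we put $\theta_k=1-\eta_k$. On unit vectors, the support functions satisfy $h_{K_k}\ge h_K-\eta_k\ge\theta_kh_K$. Hence, $\theta_kK\subset K_k$.

Let $(T_j)_{j\in J}$ be the countable system given by Theorem \ref{countable} for this set $K$. It is defined on $\prod_{j\in J}Z_j$, where each $Z_j$ is $K$ or $[0,1]$. Choose affine surjections $\kappa_j:K\to Z_j$. Split $\mathbb{N}$ into infinite sets $M_j$, $j\in J$, and choose a free ultrafilter $\mathcal{U}_j$ on each $M_j$. For $x\in X$, put
\[
\xi_j(x)=\kappa_j\Big(\lim_{k\to\mathcal{U}_j}\pi_k(x_{i_k})\Big).
\]
The limit belongs to $K$, since $\eta_k\to0$. The map $\xi=(\xi_j)_{j\in J}$ is affine, and it is unaffected by changes in finitely many coordinates. For $k\in M_j$, define
\[
S_{i_k}(x)=\big\{y\in X_{i_k}:\ \pi_k(y)\in\theta_k\,\kappa_j^{-1}\big(T_j(\xi(x))\big)\big\}.
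\]
For all other agents, let $S_i(x)=X_i$. The values are non-empty because $\theta_kK\subset K_k$. The rest of i) and ii) follows directly from the definition.

Suppose that $x$ is a fixed point. For $k\in M_j$, the point $\theta_k^{-1}\pi_k(x_{i_k})$ lies in the compact set $\kappa_j^{-1}(T_j(\xi(x)))$. Taking the limit along $\mathcal{U}_j$, we get $\xi_j(x)\in T_j(\xi(x))$ for every $j\in J$. This contradicts Theorem \ref{countable}.
\end{proof}

\subsection{The single-valued case}

A single-valued map has a convex graph exactly when it is affine. The next result shows that, on a product of planar sets, the correspondences of Theorem \ref{nonexist} cannot all be single-valued.

\begin{theorem}\label{affine}
If $\sup_i\dim X_i<\infty$, then every affine map $f:X\to X$ has a fixed point. If all the $X_i$ are finite-dimensional simplices, the converse also holds.
\end{theorem}

\begin{proof}
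Let $d\ge1$ bound the dimensions. By Zorn's lemma, there is a minimal product $D=\prod_iD_i\subset X$ of non-empty compact convex sets such that $f(D)\subset D$. By minimality, $D_i=\cl f_i(D)$. Put
\[
D_i'=\bigcap_{c\in D_i}\frac{c+dD_i}{d+1}\subset D_i.
\]
This set is compact and convex. It is non-empty, since the centroid $z$ of $D_i$ satisfies $z-(c-z)/d\in D_i$ for every $c\in D_i$ (see \cite{schneider}).

Let $z\in\prod_iD_i'$ and $x\in D$. Then, $z=(x+dx')/(d+1)$ for some $x'\in D$, so $f_i(z)\in(f_i(x)+dD_i)/(d+1)$. Since $f_i(D)$ is dense in the compact set $D_i$, it follows that $f_i(z)\in D_i'$. By minimality, $D_i'=D_i$. But an extreme point of $D_i$ belongs to $D_i'$ only if it equals every $c\in D_i$. Thus, $D$ is a single point, which is fixed.

For the converse, choose distinct agents $i_m$ whose simplices have dimensions $n_m\ge1$ with $n_m\to\infty$. Identify $X_{i_m}$ with $\{u:1\ge u_1\ge\dots\ge u_{n_m}\ge0\}$. For a free ultrafilter $\mathcal{U}$ on $\mathbb{N}$, define the affine functions
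\[
a_k(x)=\lim_{m\to\mathcal{U}}(x_{i_m})_k,\qquad a_\infty(x)=\lim_{k\to\infty}a_k(x).
\]
Let $f_{i_m}=(1,a_1-a_\infty,\dots,a_{n_m-1}-a_\infty)$, and let the other components of $f$ be constant. At a fixed point, $a_1=1$ and $a_{k+1}=a_k-a_\infty$ for all $k$. Letting $k\to\infty$ gives $a_\infty=0$. Then, $a_k=1$ for all $k$, so $a_\infty=1$, which is a contradiction.
\end{proof}

\begin{remark}
The first part of Theorem \ref{affine} is an instance of the normal structure method of \cite{kirk} and \cite{penot}. The second part adapts the classical shift on the probability vectors of $\ell^1$.
\end{remark}

\section{Systems of vector quasi-equilibrium problems without continuity assumptions}

For each $i\in I$, let $C_i$ be a closed convex cone in a topological vector space $V_i$. Let $A_i,F_i:X\to2^{X_i}$ be the constraint and the fuzzy constraint correspondences, and let $f_i:X\times X\times X_i\to2^{V_i}$. We study the following problem (SGVQEP): find $(x^*,y^*)\in X\times X$ such that, for each $i\in I$,
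\[
x_i^*\in A_i(x^*),\qquad y_i^*\in F_i(x^*),\qquad f_i(x^*,y^*,z)\subset C_i\ \text{ for all } z\in A_i(x^*).
\]
In Section 4 of \cite{source}, the first two conditions are relaxed by taking the closures of the graphs of $A_i$ and $F_i$. Our solutions also solve that version, and the two versions coincide for the counterexample below.

The \emph{reply correspondence} of agent $i$ is
\[
P_i(x,y)=\{u\in A_i(x):\ f_i((u,x_{-i}),y,z)\subset C_i\ \text{ for all } z\in A_i(x)\},
\]
where $(u,x_{-i})$ denotes $x$ with its $i$-th coordinate replaced by $u$. A pair $(x,y)$ is a solution exactly when $x_i\in P_i(x,y)$ and $y_i\in F_i(x)$ for all $i$. For one agent, the method of Section 5.1 of \cite{source} is to establish the WNQ property of $(P,F)$ and to obtain a fixed point from it. We take the WNQ property as the hypothesis.

\begin{theorem}\label{equilibrium}
Let each $X_i$ be finite-dimensional.

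i) Suppose that $\dim X_i\le1$ for all but finitely many $i$. If all the $P_i$ and $F_i$ are WNQ with non-empty closed values, then (SGVQEP) has a solution.

ii) Suppose that $\dim X_i\ge2$ for infinitely many $i$. Then, there is a problem (SGVQEP) without solutions in which, for each $i\in I$:
\begin{itemize}
\item $A_i(x)=F_i(x)=X_i$ for all $x\in X$, and $C_i=[0,\infty)\subset\mathbb{R}$;
\item $f_i$ is single-valued, $f_i(x,y,x_i)=0$, and $f_i(x,y,\cdot)$ is convex and continuous;
\item $P_i$ has a convex graph and non-empty compact values.
\end{itemize}
\end{theorem}

\begin{proof}
i) By Lemma \ref{core}, each $F_i$ contains a correspondence $R_i$ with convex graph and non-empty closed values. We apply Theorem \ref{exist} on $X\times X$ to the system formed by the correspondences $P_i$ and $(x,y)\mapsto R_i(x)$.

ii) Let $(S_i)_{i\in I}$ be given by Theorem \ref{nonexist}. Choose a Euclidean distance on the affine hull of each $X_i$, and put
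\[
f_i(x,y,z)=\dist(z,S_i(x))-\dist(x_i,S_i(x)).
\]
This function vanishes at $z=x_i$, and it is convex and continuous in $z$. Since $S_i(x)$ does not depend on $x_i$, the set $P_i(x,y)$ consists of the minimizers of $\dist(\cdot,S_i(x))$ on $X_i$. Hence, $P_i(x,y)=S_i(x)$. A solution would give a fixed point of $(S_i)_{i\in I}$, which does not exist.
\end{proof}

\begin{remark}
Theorem \ref{equilibrium} leaves the one-agent theorem of Section 5.1 of \cite{source} untouched, and it locates the limit of its method. For a product of simplices, closed-valued WNQ replies and fuzzy constraints guarantee a solution exactly when only finitely many of the simplices have three or more vertices. In the example of ii), the agents of any finite group can be in equilibrium whatever the others do, by Theorem \ref{exist}.
\end{remark}

\end{document}
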